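# Sum Does Not Suffice: First-Order Properties beyond Tame GNNs with Global Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether standard aggregate-combine-readout graph neural networks (ACR-GNNs) capture all first-order (FO) properties that ACR-GNNs with arbitrary components capture. Without readout, sum aggregation and ReLU are known to suffice. Funk and Kojelis recently showed that they also suffice for the known directed example outside $\mathrm C^2$. We prove that no standard architecture suffices in general.

We give an FO sentence that is captured by an ACR-GNN, but by no network whose operations are definable in an o-minimal structure and which aggregates by sum, mean, max or attention. This covers ReLU, sigmoid and GELU networks of any fixed size with exact real arithmetic, even with both sum readout and global self-attention. We also show that sum and ReLU cannot capture the undirected example of Hauke and Wałęga, although they can once the sum readout is made *bounded*. Relative to FO, bounded sum readout is thus incomparable both with $\mathrm C^2$ and with unbounded sum readout.

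## 1 Introduction

Graph neural networks (GNNs) compute an embedding of each vertex by repeatedly aggregating the embeddings of its neighbours. Networks with *global readout* (ACR-GNNs) also aggregate over the whole graph. Upper bounds on their expressive power usually allow arbitrary functions for these steps. Implementations use a short list: sums, means, maxima and attention, followed by a feed-forward network.

For first-order (FO) properties, the two views often agree. Barceló et al. (2020) show that every FO property captured by a GNN without readout is definable in graded modal logic (GML). It is therefore captured by a *simple* GNN, which uses only sum and ReLU. Funk and Kojelis (2026) obtain a similar collapse for ACR-GNNs when either the aggregation functions or the degrees are bounded.

Unrestricted ACR-GNNs are stronger. Hauke and Wałęga (2026) show that they capture strict linear orders, and an undirected encoding of them, neither of which is definable in two-variable logic with counting ($\mathrm C^2$). Their networks have custom components. Funk and Kojelis replace these by sum and ReLU, using a different encoding in the undirected case. The strongest possible improvement of this result would say that such a replacement exists for *every* FO property captured by an ACR-GNN. We give three results that limit such improvements.

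Our main result rules out a general replacement, even by a much larger class of networks that we call *tame* (Theorem 1). The separating sentence is captured with a single unbounded operation, namely computing degrees. It therefore lies just outside the bounded-aggregation case of Funk and Kojelis. We also determine, up to a constant factor, the message dimension that tame networks need for its instances.

Second, we show that no simple ACR-GNN captures the original undirected property of Hauke and Wałęga (Theorem 9). The change of encoding made by Funk and Kojelis was thus unavoidable. Over undirected graphs and relative to FO, we obtain

$$\mathrm C^2\ \subsetneq\ \text{simple ACR-GNNs}\ \subsetneq\ \text{tame ACR-GNNs}\ \subsetneq\ \text{ACR-GNNs},$$

where the first separation is theirs and the other two are new.

Third, we consider their closing question about sum aggregation with bounded sum readout. ReLU networks of this kind capture both properties of Hauke and Wałęga (Theorem 12). Hence unbounded readout is not needed to leave $\mathrm C^2$, and bounded sum readout is not a special case of sum readout.

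Section 2 fixes notation. Sections 3, 4 and 5 prove the three results, and Section 6 concludes. Two supporting proofs are in the appendix.

**Related Work.** Kuusisto and Lutz (2026) survey the area. The closest lower bounds concern particular activation or aggregation functions. Khalife and Tonelli-Cueto (2024) show that a class of bounded Pfaffian activations misses some GML properties, all of which ReLU networks capture. Barceló et al. (2026) separate ReLU from eventually constant activations. Like them, we evaluate networks on classes of vertices joined by regular bipartite graphs. Rosenbluth et al. (2023, 2024) compare sum with mean, max and self-attention on numerical functions. Wagstaff et al. (2019) bound the dimension needed for continuous sum-decompositions of functions of real inputs.

Ahvonen et al. (2026) show that graph transformers without sum readout capture, relative to FO, only GML with a global modality. The networks in our lower bound have sum readout too, and so reach beyond $\mathrm C^2$.

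ReLU networks of fixed size distinguish fewer graphs than colour refinement (Aamand et al. 2022; Khalife and Basu 2023). Section 4 uses a counting argument in this spirit. By contrast, sigmoid networks can match any fixed number of rounds of colour refinement (Amir et al. 2023; Bravo et al. 2024). Theorem 1 therefore cannot be proved by finding two graphs with equal embeddings. We instead find equal embeddings on graphs with *real* degrees, and use o-minimality to return to actual graphs.

## 2 Preliminaries

A function on finite multisets is *$c$-bounded* if its value is unchanged when all multiplicities above $c$ are lowered to $c$. It is *bounded* if it is $c$-bounded for some $c$. The $c$-bounded sum of a multiset $M$ of vectors is
$$\mathsf{sum}_c(M)=\sum_x\min(M(x),c)\,x.$$
We write $[m]=\{1,\dots,m\}$.

**Graphs.** Graphs are finite and non-empty. A $d$-featured graph $G=(V,E,f)$ has a feature map $f\colon V\to\{0,1\}^d$. Undirected graphs are those with symmetric $E$. The *neighbours* of $v$ are the members of $N(v)=\{u\mid(v,u)\in E\}$.

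**Graph Neural Networks.** An $L$-layer ACR-GNN starts from $f^{(0)}=f$ and computes
$$f^{(\ell)}(v)=\mathsf{comb}_\ell\Big(f^{(\ell-1)}(v),\ \mathsf{agg}_\ell\{\!\{f^{(\ell-1)}(u)\mid u\in N(v)\}\!\},\ \mathsf{read}_\ell\{\!\{f^{(\ell-1)}(u)\mid u\in V\}\!\}\Big).$$
It accepts $(G,v)$ if $\mathsf{cls}(f^{(L)}(v))=1$. All these functions may be arbitrary. A network *captures* a property if it accepts exactly the pointed graphs that have it. A sentence is a property that does not depend on $v$.

An ACR-GNN is *simple* if it aggregates and reads out by sum, each $\mathsf{comb}_\ell$ is an affine map followed by ReLU, and $\mathsf{cls}$ is a linear threshold function. We call it *almost simple* if it has this form with integer weights, except that each aggregation or readout may be any of sum, $\mathsf{sum}_1$ and $\mathsf{sum}_2$.

The embeddings of an almost simple network consist of natural numbers. It can copy coordinates, compute the bit $[x>y]=\mathrm{ReLU}(x-y)-\mathrm{ReLU}(x-y-1)$, and form Boolean combinations of bits. With 2-bounded readouts it can also perform two tests.

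* **(All)** *A given bit is 1 at every vertex.* The $\mathsf{sum}_1$ readout of the negated bit must be 0.
* **(Distinct)** *The vertices at which a bit $\chi$ is 1 have pairwise distinct embeddings.* The $\chi$-coordinate of a $\mathsf{sum}_1$ readout counts their distinct embeddings. Storing this number at all vertices does not affect which embeddings coincide. The test succeeds exactly when a $\mathsf{sum}_2$ readout in the next layer returns the same number, which is then the number of these vertices.

**O-minimality.** An expansion of the ordered field of reals is *o-minimal* if every subset of $\mathbb R$ definable in it is a finite union of points and intervals. Definitions may use real parameters. The reals with exponentiation are o-minimal (Wilkie 1996), and remain so when the Gaussian error function is added (Speissegger 1999). One such structure thus defines all feed-forward networks built from arithmetic, ReLU, step functions, sigmoid, tanh, GELU, softmax and layer normalisation.

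We use one consequence of cell decomposition (van den Dries 1998, Chapter 3): the domain of a definable function has a finite partition into definable sets on each of which the function is continuous.

**Tame GNNs.** Write $x_u=f^{(\ell-1)}(u)$. A *tame GNN* has layers of the form
$$f^{(\ell)}(v)=\mathsf{comb}_\ell\Big(x_v,\ \sum_{u\in N(v)}\mathsf{msg}_\ell(x_v,x_u),\ \max_{u\in N(v)}\mathsf{msg}_\ell(x_v,x_u),\ \mathsf{read}_\ell\big(x_v,\{\!\{x_u\mid u\in V\}\!\}\big)\Big).$$
The maximum is coordinate-wise, and is 0 if $N(v)$ is empty. We require a single o-minimal structure in which:

1. the functions $\mathsf{comb}_\ell$, $\mathsf{msg}_\ell$ and $\mathsf{cls}$ are definable;
2. for each $\ell$ and $k$ there is a definable function $\rho_{\ell,k}$ with
$$\rho_{\ell,k}(x,y_1,\dots,y_k,n_1,\dots,n_k)=\mathsf{read}_\ell(x,M)$$
whenever the $n_j$ are positive integers and $M$ is formed by taking $n_j$ copies of $y_j$ for each $j$. The $y_j$ need not be distinct, and $\rho_{\ell,k}$ is defined on all real arguments.

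The *bandwidth* of the network is the sum over $\ell$ of the output dimension of $\mathsf{msg}_\ell$.

Simple ACR-GNNs are tame. Mean aggregation and attention over neighbours are covered, as they are quotients of sums. Condition 2 holds for sum, mean, max, $\mathsf{sum}_c$ and global softmax self-attention, and for tuples of these.

## 3 Tame GNNs on Labelled Graphs

This section proves our main result.

**Theorem 1.** *There is an FO sentence $\Phi$ for which the following hold, both over directed and over undirected 2-featured graphs.*

1. *$\Phi$ is captured by an ACR-GNN whose readouts are 2-bounded and whose aggregations are 1-bounded, apart from one sum in the first layer.*
2. *$\Phi$ is captured by no tame GNN.*

The sentence says that every vertex of a distinguished set sees every label among its neighbours. Such labellings are known as coupon colourings (Chen et al. 2015). Our labels are themselves vertices, and a half graph gives them distinct degrees by which a network can name them.

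**Definition 2.** Let $A$, $B$ and $R$ be the sets of vertices with features $(1,0)$, $(0,1)$ and $(0,0)$. The property $\Phi$ is the conjunction of the following.

* **(Φ1)** $V=A\cup B\cup R$. No vertex of $A$ has a neighbour in $A$, and only vertices of $A$ have neighbours in $B$.
* **(Φ2)** There are enumerations $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$ with $E(a_i,b_j)\Leftrightarrow E(b_j,a_i)\Leftrightarrow i+j>m$.
* **(Φ3)** Every vertex of $R$ has exactly one neighbour in $A$, called its *label*.
* **(Φ4)** $\forall x\in R\ \,\forall y\in A\ \,\exists z\in R\ \big(E(x,z)\wedge E(z,y)\big)$.

**Proposition 3.** *The property $\Phi$ is FO-definable and satisfies Item 1 of Theorem 1. Over undirected graphs, the network can be chosen almost simple.*

The network passes the degree of each label to the vertices carrying it, and then counts distinct labels with $\mathsf{sum}_1$. Appendix A gives the details.

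For the lower bound we use a family of undirected graphs without loops, so one argument covers both settings. Fix $m\ge2$ and let $P$ be the set of two-element subsets of $[m]$. For $w\in\mathbb R_{\ge0}^P$ put
$$n_w=2+2\sum_{e\in P}w_e .$$

**Definition 4.** For $w\in\mathbb N^P$, the graph $G_w$ consists of $A$ and $B$ as in (Φ2), together with $R=C_1\cup\dots\cup C_m$, where $C_i=\{i\}\times\mathbb Z_{n_w}$. Each $(i,x)$ is joined to $a_i$ and to $(i,x+n_w/2)$. For $i<j$, it is also joined to $(j,x+t)$ for all $0\le t<w_{ij}$.

Each vertex of $C_i$ has one neighbour in $C_i$ and exactly $w_{ij}$ neighbours in $C_j$ for $j\neq i$. Hence
$$G_w\models\Phi\quad\Longleftrightarrow\quad w_e>0\text{ for all }e\in P.\tag{1}$$

We show that a tame network accepting all these models also accepts a graph in which only $O(m)$ of the $\binom m2$ pairs of classes are joined.

**Proposition 5.** *Let $\mathcal N$ be a tame GNN of bandwidth $s$ that accepts $(G_w,a_1)$ for every positive integer vector $w$. Then $\mathcal N$ accepts $(G_w,a_1)$ for some $w\in\mathbb N^P$ with at most $10ms+4$ non-zero entries.*

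We first extend the computation of $\mathcal N$ to real vectors $w\ge0$. Let $Q$ consist of the $3m$ symbols $a_i,b_i,c_i$. Give $a_i$ and $b_i$ size 1, and give $c_i$ size $n_w$. Define a matrix $W_w$ on $Q$ by
$$W_w(a_i,b_j)=W_w(b_j,a_i)=[i+j>m],\qquad W_w(a_i,c_i)=n_w,$$
$$W_w(c_i,a_i)=W_w(c_i,c_i)=1,\qquad W_w(c_i,c_j)=w_{ij}\quad(i\ne j),$$
with all other entries 0.

Let $g_w^{(0)}(p)$ be the feature vector of the class $p\in Q$. Given $g_w^{(\ell-1)}$, put
$$\mu_\ell(p,q)=\mathsf{msg}_\ell\big(g_w^{(\ell-1)}(p),g_w^{(\ell-1)}(q)\big)$$
and
$$g_w^{(\ell)}(p)=\mathsf{comb}_\ell\Big(g_w^{(\ell-1)}(p),\ \sum_{q\in Q}W_w(p,q)\,\mu_\ell(p,q),\ \max_{q:\,W_w(p,q)>0}\mu_\ell(p,q),\ r_\ell(p)\Big).$$
Here $r_\ell(p)$ is the value of $\rho_{\ell,3m}$ on $g_w^{(\ell-1)}(p)$, the $3m$ vectors $g_w^{(\ell-1)}(q)$ and the $3m$ sizes.

For integer $w$, each vertex in class $p$ of $G_w$ has exactly $W_w(p,q)$ neighbours in class $q$. By induction on $\ell$, its embedding is $g_w^{(\ell)}(p)$. The set
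$$\mathrm{Acc}=\{w\in\mathbb R_{\ge0}^P\mid\mathsf{cls}(g_w^{(L)}(a_1))=1\}$$
therefore contains an integer vector $w$ exactly when $\mathcal N$ accepts $(G_w,a_1)$. Since $m$ is fixed, $\mathrm{Acc}$ is given by finitely many compositions and case distinctions, and is definable.

Over the reals, we can delete an entry of $w$ without changing any embedding. This resembles the reduction step in Carathéodory's theorem, but we also need the other entries to stay within a constant factor. For that we choose the entry by its leverage score, a notion familiar from graph sparsification (Spielman and Srivastava 2011).

**Lemma 6.** *Let $w\in\mathrm{Acc}$ have support $F$ with $|F|\ge10ms+5$. Then there are $e\in F$ and $w'\in\mathrm{Acc}$ such that $w'_e=0$ and $w_h/2\le w'_h\le2w_h$ for all $h\in P\setminus\{e\}$.*

*Proof.* Fix the messages $\mu_\ell(p,q)$ computed on $w$. For $u\in\mathbb R^F$, put $\delta_h=u_hw_h$ for $h\in F$ and $\delta_h=0$ otherwise. Impose the following homogeneous linear equations on $u$.

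* (a) $\sum_h\delta_h=0$.
* (b) For each layer $\ell$ and each $i\in[m]$, $\ \sum_{j\ne i}\delta_{ij}\,\mu_\ell(c_i,c_j)=0$.
* (c) For each $\ell$, each $i$ and each coordinate of $\mathsf{msg}_\ell$, choose one $q$ with $W_w(c_i,q)>0$ that attains the maximum at $c_i$. If $q=c_j$ with $j\ne i$, require $\delta_{ij}=0$.

These are at most $2ms+1\le|F|/5$ scalar equations. Let $\Pi$ be the matrix of the orthogonal projection onto their solution space. Its trace is the dimension of that space, which is at least $4|F|/5$. So some $e\in F$ has $\pi:=\Pi_{ee}\ge4/5$.

Take the solution $u_h=-\Pi_{he}/\pi$, for which $u_e=-1$. As $\Pi$ is symmetric and idempotent, $\sum_h\Pi_{he}^2=\pi$. Thus
$$\sum_{h\ne e}u_h^2=\frac{\pi-\pi^2}{\pi^2}\le\frac14 .$$
Hence $|u_h|\le1/2$ for $h\neq e$, and $w'=w+\delta$ satisfies the required bounds.

We show $g_{w'}^{(\ell)}=g_w^{(\ell)}$ by induction, the case $\ell=0$ being immediate. If the embeddings agree at layer $\ell-1$, the messages of layer $\ell$ agree. By (a), $n_{w'}=n_w$. So all readouts agree, and so do the sums and maxima at every $a_i$ and $b_i$. By (b), the sums at $c_i$ agree. Each maximum at $c_i$ now ranges over a subset of its former range, and by (c) this subset contains a maximiser. So the maxima agree too. It follows that $w'\in\mathrm{Acc}$. ∎

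The vector $w'$ need not be integral, even when $w$ is. To recover a graph we work with vectors in which each entry is much bigger than the previous ones. This is the standard generic type at infinity of an o-minimal structure, which we describe directly.

For $k\geq1$ and $X\subseteq\mathbb R_{>0}^k$, let
$$X^\infty=\{y\in\mathbb R_{>0}^{k-1}\mid(y,z)\in X\text{ for all sufficiently big }z\}.$$
Call $X$ *large* if $X^\infty$ is large. A subset of the one-point space $\mathbb R_{>0}^0$ is large if it is non-empty. Finally, put
$$\mathrm{box}(x)=\prod_i[x_i/2,\,2x_i],\qquad X^\circ=\{x\in\mathbb R_{>0}^k\mid\mathrm{box}(x)\subseteq X\}.$$

**Lemma 7.**

1. *Supersets and finite intersections of large sets are large. Every large set contains an integer point.*
2. *The preimage of a large set under the deletion of one coordinate is large.*
3. *If $X$ is definable, then $X$ or its complement is large.*
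4. *If $X$ is definable and large, then $X^\circ$ is large.*

The proof is in Appendix B. Item 4 lets us absorb the constant-factor changes made by Lemma 6.

*Proof of Proposition 5.* Fix an ordering of $P$, which orders the coordinates of $\mathbb R_{>0}^F$ for every $F\subseteq P$. Let $X_F$ be the set of vectors in $\mathbb R_{>0}^F$ whose extension by zeros lies in $\mathrm{Acc}$, and let $Y_F=\mathbb R_{>0}^F\setminus X_F$. Both sets are definable.

By assumption, $Y_P$ has no integer point. So $X_P$ is large, by Items 1 and 3. Choose an inclusion-minimal $F$ for which $X_F$ is large, and suppose that $|F|\ge10ms+5$.

For each $e\in F$, the set $Y_{F\setminus\{e\}}$ is large by minimality and Item 3. By Items 4 and 2, so is
$$Z_e=\big\{w\in\mathbb R_{>0}^F\ \big|\ \mathrm{box}(w|_{F\setminus\{e\}})\subseteq Y_{F\setminus\{e\}}\big\}.$$
Item 1 gives a point $w\in X_F\cap\bigcap_{e\in F}Z_e$. Lemma 6, applied to $w$, gives some $e\in F$ and a point of $X_{F\setminus\{e\}}$ inside $\mathrm{box}(w|_{F\setminus\{e\}})$. This contradicts $w\in Z_e$.

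Hence $|F|\le10ms+4$. An integer point of the large set $X_F$, extended by zeros, is the required vector. ∎

If $m\ge20s+4$, then
$$\binom m2-10ms=\frac{m(m-1-20s)}2\ge6 .$$
The vector from Proposition 5 then has a zero entry. By (1), a tame GNN of bandwidth $s$ misclassifies some $(G_w,a_1)$. Together with Proposition 3, this proves Theorem 1.

**Remark 8.** The bound is tight up to a constant factor. Over undirected graphs with $|A|\le m$, we have shown that capturing $\Phi$ requires bandwidth at least $(m-3)/20$. Bandwidth $m+3$ suffices. The network of Appendix A needs two message coordinates for Step 1, and one for Step 3, where plain sum gives the same result on $R$. Step 4 can be replaced by summing the one-hot encodings in $\mathbb R^m$ of the labels of the neighbours in $R$, and counting the non-zero coordinates.

The error in Proposition 5 is also large. In the accepted graph, a vertex of $R$ sees on average at most $20s+5$ of the $m$ labels, however big $m$ is.

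## 4 Simple ACR-GNNs on Subdivided Linear Orders

We now turn to the undirected property of Hauke and Wałęga (2026). The *subdivision* of a directed multigraph replaces each edge $e$ from $u$ to $v$ by an undirected path $u,p_e,q_e,v$. Three features mark the *nodes* (the original vertices), the *tails* $p_e$ and the *heads* $q_e$. A *subdivided linear order* is the subdivision of a strict linear order. Hauke and Wałęga call these graphs gadgetised linear orders, and show that they are definable in FO but not in $\mathrm C^2$ (their Theorems 11 and 13).

Funk and Kojelis (2026, Remark 7) observe that parallel paths defeat their homomorphism counts for this encoding. We show that they defeat every simple network.

**Theorem 9.** *Subdivided linear orders are captured by no simple ACR-GNN. They are captured by a tame ACR-GNN with sum aggregation and sum readout.*

The lower bound is a pigeonhole argument in the style of Siegel's lemma.

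**Proposition 10.** *Let $\mathcal N$ be a simple ACR-GNN with real weights. For all sufficiently big $n$, there is a graph that is not a subdivided linear order, but whose nodes receive the same embeddings as the nodes of the subdivided linear order on $[n]$.*

*Proof.* Let $\mathcal N$ have $L$ layers and all dimensions at most $d$. Let $G$ be the subdivision of $([n],<)$, which has $n^2$ vertices.

Each coordinate of $f^{(\ell)}(v)$ is either 0, or a bias plus at most $3dn^2$ products of a weight with a coordinate from layer $\ell-1$. By induction, it is a sum of at most $(4dn^2)^\ell$ terms, each a product of at most $\ell$ parameters of $\mathcal N$. The number of different such products does not depend on $n$. A sum of at most $n$ coordinates is determined by how often each product occurs in it, and so has only $n^{O(1)}$ possible values.

The *profile* of a set $S$ of edges of the order is the list of the vectors
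$$\sum_{j:\,(i,j)\in S}f^{(\ell)}(p_{ij})+\sum_{j:\,(j,i)\in S}f^{(\ell)}(q_{ji})\qquad(i\in[n],\ 0\le\ell<L).$$
There are $2^{O(n\log n)}$ profiles and $2^{\binom n2}$ sets. For big $n$, two different sets $S$ and $T$ have the same profile. Removing $S\cap T$ from both, we may assume that they are disjoint.

Obtain $H$ from $G$ by duplicating the path of each edge in $S$ and deleting the path of each edge in $T$. Some pair of nodes is now joined by two paths or by none, so $H$ is not a subdivided linear order.

We claim that at every layer each vertex of $H$ has the embedding of its original in $G$. This holds at layer 0. Assume it for layer $\ell<L$. Tails and heads then aggregate the same vectors as in $G$. The sum at node $i$ changes by the difference of the $(i,\ell)$-entries of the two profiles, which is zero. The readout changes by the sum of these differences over all $i$, which is also zero. So the claim holds for layer $\ell+1$. ∎

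For the upper bound, note that a graph is a subdivision exactly when the following local conditions hold:

* each vertex has exactly one feature;
* no node has a node as a neighbour;
* each tail has exactly two neighbours, a node and a head;
* each head has exactly two neighbours, a node and a tail.

Write $r(u)$ for the out-degree of a node $u$, that is, its number of adjacent tails. We follow Hauke and Wałęga in encoding degrees as powers, but use only sums to combine them.

**Proposition 11.** *A tame ACR-GNN with sum aggregation and sum readout captures subdivided linear orders.*

*Proof.* The network checks the local conditions and computes the number $n$ of nodes. Using exponentiation and passing values along the paths, it then tests
$$\sum_{u}2^{r(u)}=2^n-1,\qquad\sum_{\text{edges }u\to v}2^{r(v)}=2^{r(u)}-1\quad\text{for every node }u.$$
The number $2^k-1$ has $k$ binary ones, so it is not a sum of fewer than $k$ powers of two. A representation by exactly $k$ powers therefore has no repeated term, and consists of $2^0,\dots,2^{k-1}$.

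The first equation thus says that the out-degrees are $0,\dots,n-1$. The second then says that $u$ has exactly one edge to each node of smaller out-degree, and no other edges. Together they characterise strict linear orders. ∎

Propositions 10 and 11 give Theorem 9.

## 5 ACR-GNNs with Bounded Readout

Bounded aggregation with arbitrary readout stays within $\mathrm C^2$ relative to FO (Funk and Kojelis 2026, Proposition 11). The opposite restriction behaves differently.

**Theorem 12.**

1. *Almost simple ACR-GNNs with sum aggregation and readouts $\mathsf{sum}_1$ and $\mathsf{sum}_2$ capture strict linear orders over directed graphs, and subdivided linear orders over undirected graphs.*
2. *Some $\mathrm C^2$ sentence is captured by a simple ACR-GNN, but by no ACR-GNN with bounded readouts, even over undirected graphs.*

*Over undirected graphs, the FO properties captured by the networks of Item 1 are therefore incomparable both with $\mathrm C^2$ and with those captured by simple ACR-GNNs.*

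*Proof.* For strict linear orders, compute the out-degrees and apply (Distinct) to all vertices. A linear order passes this test. If the test succeeds and the out-degree is kept as a coordinate, all later embeddings are distinct, so $\mathsf{sum}_1$ readout equals sum readout. The network can then compute $n=|V|$, $n^2$, $n^3$, $|E|$ and the number $t$ of walks of length two. By Lemma 3 of Funk and Kojelis, the graph is a strict linear order exactly when $|E|=\binom n2$ and $t=\binom n3$.

For the undirected case, we claim that a directed multigraph is a strict linear order exactly when

* (a) its out-degrees are pairwise distinct;
* (b) it has no parallel edges;
* (c) $r(u)>r(v)$ for every edge $u\to v$.

Linear orders satisfy these conditions. Conversely, list the nodes as $u_0,u_1,\dots$ by increasing out-degree. By (a), $r(u_i)\ge i$. By (b) and (c), the edges of $u_i$ go to distinct nodes among $u_0,\dots,u_{i-1}$, and hence to all of them.

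Suppose the input is a subdivision. The network first computes $x$, the number of adjacent tails minus the head bit. This is $r(u)$ at a node $u$ and 0 elsewhere, so (Distinct) on the nodes tests (a). It next computes the sum $y$ of $x$ over the neighbours, and then the sum $z$ of $y$ over the neighbours. At the tail of an edge $u\to v$ we have $(x,y,z)=(0,r(u),r(v))$. Given (a), applying (Distinct) to the tails tests (b). Finally, (All) checks that $y>z$ at every tail, and that the local conditions for being a subdivision hold. This proves Item 1.

For Item 2, take the sentence saying that every vertex with the first feature is adjacent to every vertex with the second. A simple ACR-GNN checks it by comparing a neighbour count with a readout. Now suppose that all readouts are $c$-bounded. Compare $K_{c,c}$, with one feature on each side, to two disjoint copies of it. By induction on the layers, each side has a single embedding, which is the same in both graphs, since every readout multiplicity is at least $c$. Only the first graph satisfies the sentence.

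The final claim follows because subdivided linear orders lie outside $\mathrm C^2$ and, by Theorem 9, are captured by no simple ACR-GNN. ∎

**Remark 13.** Over directed graphs, the readout bound 2 in Theorems 1 and 12 is optimal. Call two pointed graphs equivalent if they are graded bisimilar and realise all graded bisimulation types with proportional multiplicities. Ahvonen et al. (2026) show that every FO property invariant under this equivalence is definable in GML with the non-counting global modality. Networks with 1-bounded readouts have this invariance, by induction on the layers. Their FO properties therefore lie in $\mathrm C^2$ and are captured by simple ACR-GNNs.

## 6 Conclusion

Sum and ReLU suffice for the FO properties of GNNs without readout. With readout, we have shown that they do not, and that no combination of o-minimal operations with sum, mean, max and attention closes the gap. One degree computation and a readout that counts to two already create it. A logic characterising arbitrary ACR-GNNs relative to FO would therefore characterise none of these architectures.

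We have not given an exact characterisation for bounded sum readout. Another question is how big the misclassified graphs in Theorem 1 must be. Our proof bounds the number of labels linearly in the bandwidth, but gives no bound on the number of vertices.

## A Proof of Proposition 3

The *rank* of a vertex of $A$ is its number of neighbours in $B$, and vice versa. Suppose that the ranks are positive and pairwise distinct on each side. Then $|A|\le|B|\le|A|$, so the ranks on each side are exactly $1,\dots,m$, where $m=|A|$. Name the vertices $a_i$ and $b_j$ by their ranks.

If moreover the edges between $A$ and $B$ are symmetric, then (Φ2) holds, by induction on $m$. The case $m=0$ is trivial. For $m\geq1$, the vertex $a_m$ is adjacent to all of $B$, and so is the only neighbour of $b_1$ in $A$. After deleting $a_m$ and $b_1$, each remaining $a_i$ has rank $i$ and each remaining $b_j$ has rank $j-1$. By induction, they are adjacent exactly when $i+(j-1)>m-1$.

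**Definability.** Conditions (Φ1), (Φ3) and (Φ4) are first-order as stated. By the above, (Φ2) is equivalent to the following FO condition: the edges between $A$ and $B$ are symmetric, and on each side the neighbourhoods in the other side are non-empty, pairwise distinct and pairwise comparable under inclusion.

**Undirected graphs.** The network keeps all the values below as coordinates. Until Step 5, its only other coordinates are equal at all vertices.

1. Store the indicator bits of $A$, $B$ and $R$. By sum aggregation, compute the numbers $\alpha$ and $\beta$ of neighbours with the first and second feature.
2. Apply (Distinct) to $A$ and to $B$, and store the count $m$ obtained for $A$.
3. By $\mathsf{sum}_1$ aggregation of the coordinate $\beta$, compute a value $\lambda$.
4. By $\mathsf{sum}_1$ aggregation of the indicator of $R$, compute a value $\kappa$.
5. Accept if Step 2 succeeded and (All) confirms that no vertex has both features, that $\alpha=0<\beta$ on $A$, that $\beta=0<\alpha$ on $B$, and that $(\alpha,\beta,\kappa)=(1,0,m)$ on $R$.

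The tests in Step 5 other than $\kappa=m$ express (Φ1), (Φ3) and the positivity of ranks. If one of them fails, then $\Phi$ is false and the network rejects. So assume that they hold.

After Step 1, two vertices on the same side have equal embeddings exactly when they have equal ranks. Step 2 therefore succeeds exactly when (Φ2) holds, and then $m=|A|$. Assume this too.

The only neighbour of $v\in R$ with $\beta\ne0$ is its label, so $\lambda(v)$ is the rank of that label. After Step 3, two vertices of $R$ thus have equal embeddings exactly when they have the same label. Hence $\kappa(v)$ counts the distinct labels of the neighbours of $v$ in $R$, and the test $\kappa=m$ expresses (Φ4).

Every unused aggregation or readout can be taken to be $\mathsf{sum}_1$ with zero weights. The network is then almost simple and has the required bounds.

**Directed graphs.** Symmetry was used only to derive (Φ2) from the ranks. We add the test that, for each vertex of rank $i$ in $A\cup B$, all its neighbours on the other side have rank greater than $m-i$. This needs only the least rank among its neighbours in $A$ and among those in $B$, which is a 1-bounded aggregation. The vertex has $i$ neighbours on the other side, where exactly $i$ vertices have rank greater than $m-i$. So the test holds everywhere exactly when (Φ2) does. ∎

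## B Proof of Lemma 7

Each item is proved by induction on the dimension, and is immediate in dimension 0.

**Item 1.** The operation $X\mapsto X^\infty$ is monotone and commutes with finite intersections. An integer point of $X^\infty$ extends to one of $X$ by appending a sufficiently big integer.

**Item 2.** Let $X'$ be the preimage of the large set $X$. If the deleted coordinate is the last one, then $(X')^\infty=X$. Otherwise $(X')^\infty$ is the preimage of $X^\infty$ under the deletion of a coordinate, and is large by induction.

**Item 3.** By o-minimality, each fibre $\{z\mid(y,z)\in X\}$ contains either all or none of the sufficiently big reals. Hence
$$(\mathbb R_{>0}^k\setminus X)^\infty=\mathbb R_{>0}^{k-1}\setminus X^\infty .$$
The set $X^\infty$ is definable, so the induction hypothesis applies to it.

**Item 4.** On the large definable set $X^\infty$, consider the definable function
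$$\tau(y)=\inf\{t>0\mid(y,z)\in X\text{ for all }z>t\}.$$
Partition $X^\infty$ into finitely many definable sets on which $\tau$ is continuous. One of them, say $C$, is large. Otherwise all their complements would be large by Item 3, and intersecting these with $X^\infty$ would give an empty large set, contrary to Item 1.

By induction, $C^\circ$ is large. Let $y\in C^\circ$. The function $\tau$ is continuous on the compact set $\mathrm{box}(y)\subseteq C$, and so is bounded there by some $T$. For every $z>2T$ we then have $\mathrm{box}(y,z)\subseteq X$. Thus $C^\circ\subseteq(X^\circ)^\infty$, and $X^\circ$ is large. ∎
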